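# The Burn-in of Importance Tempering in Bayesian Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Variable Selection, the Tempered Gibbs Sampler of Zanella and Roberts has asymptotic variance at most a constant times that of the Gibbs Sampler. We determine how far this guarantee extends to mixing times. We consider linear models with $n$ observations, $p\le n$ linearly independent regressors and a $g$-prior with polynomial hyperparameters, such as the unit information prior. Over all such data sets, the largest ratio between the mixing times of the tempered and the standard sampler is $n^{1+o(1)}$. For $n\ge p^p$ and infinitely many $p$, we also construct a correctly specified model with two active regressors in which, with high probability, the Gibbs Sampler mixes within $3p\log p$ iterations, while the tempered sampler started from the empty model includes neither active regressor for $2^{p/8}$ iterations. The same results hold for the weighted tempered sampler. Our designs are nearly collinear, and we show that slowdowns of this size require it.

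## 1. Introduction

The cost of a Markov chain Monte Carlo (MCMC) computation has two parts: the time taken to reach the bulk of the target distribution, and the time needed to average once there. Asymptotic variances measure only the second part. In this paper we study the first part for samplers that use local information to choose their moves and correct for that choice with importance weights.

The main example is the Tempered Gibbs Sampler (TGS) of Zanella and Roberts (2019), together with its weighted version (wTGS). Both can outperform the Gibbs Sampler (GS) by orders of magnitude in Bayesian Variable Selection (BVS). Theorem 1 of that paper bounds the asymptotic variance of TGS by a constant multiple of that of GS, and its Section 3.5 interprets the bound as ruling out much slower convergence. Zhou and Smith (2022) extended the scheme to the locally balanced weights of Zanella (2020) and obtained very large spectral gaps on sharply unimodal targets. They also showed that TGS can lose its advantage over uninformed samplers when there is more than one dominant model. Informed Metropolis–Hastings schemes are known to be very slow in some cases because their proposals are rejected (Zhou et al., 2022; Chang and Zhou, 2024), but TGS has no rejection step.

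We show that the robustness of TGS does not extend to burn-in, and we identify the size of the loss. For full-rank designs and $g$-priors with polynomial hyperparameters, the mixing times of TGS and wTGS are at most $O(n\log n)$ times that of GS, and for some data sets the ratio is $n^{1-o(1)}$. When $n\ge p^p$, the ratio can be exponential in $p$ even for data drawn from the model. In these examples the posterior has a single local mode, which carries almost all the mass, and GS finds it from every starting point in $O(p\log p)$ iterations. All comparisons count iterations, so they ignore the higher cost per iteration of TGS.

The closest constructions we know come from outside statistics. Steepest ascent on a quadratic function of binary variables can take exponentially many steps (Haken and Luby, 1988), even when less greedy searches are fast (Kaznatcheev and Vazquez Alferez, 2025). We borrow from this literature the idea of running a smaller instance repeatedly, which goes back to Klee and Minty (1972) and was applied to lasso paths by Mairal and Yu (2012). Ding and Peres (2013) and Hermon and Peres (2018) showed that random walks with comparable conductances on a graph of bounded degree can have mixing times of different orders. There the ratio is at most logarithmic in the number of states, whereas ours can be a power of it.

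Three features of our setting call for a different construction. The likelihood is monotone in the set of regressors, so that deleting a regressor never improves the log posterior by more than $O(\log n)$. The sampler is random, and the example must survive the wrong moves it makes during a long run. Finally, GS has to be fast from all $2^p$ starting points.

Section 2 describes the model and the samplers, and Section 3 states the results. Section 4 constructs the regression problem, and Section 5 analyses the samplers on it. Section 6 discusses practical consequences and limitations. Two longer proofs are in the Appendix.

## 2. The model and the sampling schemes

### 2.1. Model specification.

Let $Y\in\mathbb R^n$ be a non-zero response and $X$ an $n\times p$ design matrix of rank $p$, with $2\le p\le n$. A model $\gamma\in\{0,1\}^p$ selects a submatrix $X_\gamma$ with $|\gamma|$ columns. We write $P_\gamma$ and $P_X$ for the orthogonal projections onto the column spaces of $X_\gamma$ and $X$. We use the $g$-prior version of the model of Zanella and Roberts (2019, Section 4.1):
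$$
Y\mid\beta_\gamma,\gamma,\sigma^2\sim N(X_\gamma\beta_\gamma,\sigma^2\mathbb I_n),\qquad
\beta_\gamma\mid\gamma,\sigma^2\sim N\big(0,c\sigma^2(X_\gamma^TX_\gamma)^{-1}\big).
$$
The variance has prior density proportional to $1/\sigma^2$, and the $\gamma_i$ are independent Bernoulli$(h)$ variables a priori. The posterior on models is
$$
f(\gamma)\propto e^{-L|\gamma|}\,\Psi(\gamma)^{-n/2},\qquad
\Psi(\gamma)=\|Y\|^2-\frac{c}{1+c}\|P_\gamma Y\|^2,
\tag{1}
$$
where $L=\frac12\log(1+c)+\log\frac{1-h}{h}$ is the penalty per regressor.

**Assumption 1.** For a fixed $\kappa\ge1$, we have $n^{1/\kappa}\le c\le n^\kappa$ and $n^{-\kappa}\le h\le 1/2$.

This is what we mean by polynomial hyperparameters. It covers $c=n$ and $c=\max\{n,p^2\}$, combined with $h=1/2$ or, for $p\ge10$, with $h=5/p$. It implies
$$
\frac{\log n}{2\kappa}\le L\le 2\kappa\log n .
\tag{2}
$$

### 2.2. Gibbs and informed samplers.

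GS picks a coordinate uniformly at random and redraws it from its conditional distribution. To describe the other schemes, let $\gamma^i$ be $\gamma$ with coordinate $i$ flipped, and put $\varrho_i(\gamma)=f(\gamma^i)/f(\gamma)$. We call the models $\gamma^i$ the neighbours of $\gamma$.

**Algorithm (informed sampler with exponent $\alpha>0$).** From $\gamma$, move to $\gamma^i$ with probability proportional to $\omega_i(\gamma)$, where the weights satisfy
$$
p^{-1}\varrho_i(\gamma)^\alpha\le\omega_i(\gamma)\le p\,\{1+\varrho_i(\gamma)\}^\alpha .
\tag{3}
$$

TGS and wTGS have $\omega_i=\eta_i(1+\varrho_i)$. For TGS, $\eta_i=1$. For wTGS, $\eta_i=f(\gamma_i=1\mid\gamma_{-i})+k/p$, where $k$ is fixed and $1\le k\le p$. In both cases $1/p\le\eta_i\le2$, so (3) holds with $\alpha=1$. The square-root weights recommended by Zhou and Smith (2022) satisfy (3) with $\alpha=1/2$.

Since $\eta_i$ does not depend on $\gamma_i$, TGS and wTGS are reversible with respect to
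$$
\pi(\gamma)=\frac{f(\gamma)}{\zeta}\sum_{i=1}^p\omega_i(\gamma),\qquad
\zeta=2\,\mathbb E_f\Big[\sum_{i=1}^p\eta_i\Big]\le4p .
\tag{4}
$$
Their output is reweighted by $f/\pi$.

For a kernel $P$, we define the mixing time $\tau$ as the first time at which the lazy chain $(\mathbb I+P)/2$ is within total variation distance $1/4$ of its own stationary distribution, from every starting point. Laziness removes the periodicity of the informed samplers. It is also natural here, because lazy TGS is exactly the original scheme with uniform modified conditionals. We write $\tau_{GS}$, $\tau_{TGS}$ and $\tau_{wTGS}$ for the three mixing times.

### 2.3. Illustrative example.

The following informal picture underlies the construction. Take two regressors $u+\varepsilon v$ and $u+2\varepsilon v$, with $u$ and $v$ orthonormal and $\varepsilon$ very small. Either regressor alone contributes essentially the direction $u$, while together they also contribute $v$. The residual along $u$ therefore decides when a sampler becomes interested in the pair. The residual along $v$, which can be much larger, stays invisible until then.

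We use many such blocks. Most of them form a counter, in which completing one block changes the fit and makes the next block attractive. Three further blocks lead directly to the posterior mode. At least one of these is always attractive, but less so than the next move of the counter. GS accepts any attractive move it happens to propose, and so it leaves the counter almost at once. TGS prefers the most attractive move, and so it keeps counting.

## 3. Comparison of mixing times

### 3.1. An upper bound on the slowdown.

Let $\lambda\in(0,1]$ be the smallest eigenvalue of $X^TX$ after the columns of $X$ have been scaled to unit length.

**Theorem 1.** *Under Assumption 1, there is a constant $K$ depending only on $\kappa$ such that, for every data set as in Section 2.1,*
$$
\max\{\tau_{TGS},\tau_{wTGS}\}\le K\,\tau_{GS}\,\min\Big\{n,\ \frac{p\log n}{\lambda}\Big\}\log n .
$$

The proof is in Appendix A.1. The theorem shows that a slowdown much larger than $p\log^2 n$ needs both a large sample and a nearly collinear design.

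### 3.2. Lower bounds.

Our examples have three parameters: the block size $r$, the base $B$ of the counter and its number of levels $m$. All limits are taken along a sequence of problems with $n\to\infty$.

**Theorem 2.** *Let Assumption 1 hold, and fix $\alpha>0$ and an integer $r\ge2$. Let $B\ge2$ and $m$ be integers depending on $n$, and put $p=r(2Bm+3)$. Suppose that*
$$
m\to\infty,\qquad \log p=o(\log n),\qquad (2Bm^2)^mp^{10}\log n=o(n),\qquad B^m\le n^{\alpha(r-1)/(50\kappa)} .
\tag{5}
$$
*For large $n$ there are an $n\times p$ matrix $X$ of rank $p$ and a vector $\beta^*$, neither depending on $\alpha$, such that the support $\gamma^*$ of $\beta^*$ has size $r$ and the following statements hold for every sequence of responses $Y=X\beta^*+\xi$ with*
$$
\|\xi\|^2/n\to1,\qquad \|P_X\xi\|^2=o(\log n).
\tag{6}
$$

*(a) For large $n$, every $\gamma\ne\gamma^*$ has a neighbour $\gamma'$ with $f(\gamma')\ge e^{L/100}f(\gamma)$, and $f(\gamma^*)\ge1-n^{-1/(5\kappa)}$.*

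*(b) For large $n$, $\tau_{GS}\le3p\log p$.*

*(c) Start any informed sampler with exponent $\alpha$ from the empty model. With probability tending to one, every model visited in its first $2B^m$ iterations contains at most $r-2$ of the regressors in $\gamma^*$.*

*(d) If $\alpha=1$, then $\min\{\tau_{TGS},\tau_{wTGS}\}>2B^m$ for large $n$.*

Theorem 2 is proved in Sections 4 and 5. A binary counter gives an exponential separation under the model.

**Corollary 1.** *Let Assumption 1 hold, let $p\to\infty$ through the integers $8m+6$, and let $n\ge p^p$. There are a full-rank design $X$ and a vector $\beta^*$ with two non-zero entries such that, for $Y\sim N(X\beta^*,\mathbb I_n)$ and with probability tending to one,*
$$
\tau_{GS}\le3p\log p\qquad\text{and}\qquad\min\{\tau_{TGS},\tau_{wTGS}\}>2^{p/8}.
$$
*Moreover, with probability tending to one, an informed sampler with any fixed exponent, started from the empty model, includes neither active regressor during its first $2^{p/8}$ iterations.*

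*Proof.* Take $r=B=2$, so that $2B^m\ge2^{p/8}$. We have $p=o(\log n)$ and $(4m^2)^m\le p^{p/4}\le n^{1/4}$. Hence (5) eventually holds for every fixed $\alpha$.

The event on which $\|P_X\xi\|^2\le2p$ and $|\,\|\xi\|^2/n-1|\le n^{-1/4}$ has probability tending to one. Every sequence of noise vectors in this event satisfies (6), so the conclusions of Theorem 2 hold uniformly over it. ∎

A larger base shows that the power of $n$ in Theorem 1 cannot be lowered.

**Corollary 2.** *Let $c$ and $h$ depend on $n$ and satisfy Assumption 1. Let $M_n$ be the supremum of $\tau_{TGS}/\tau_{GS}$ over all data sets with $n$ observations as in Section 2.1. Then*
$$
n\exp\big\{-O\big(\sqrt{\log n}\,\log\log n\big)\big\}\le M_n\le Kn\log n .
$$
*The same bounds hold for wTGS.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\alpha=1$, $r=1+\lceil50\kappa\rceil$ and $B=\lceil e^{\sqrt{\log n}}\rceil$. Let $m$ be the largest integer with $(2Bm^2)^m\le nB^{-12}$.

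Then $m\to\infty$, $m\le\sqrt{\log n}$ and $p=O(B\sqrt{\log n})$, so (5) holds. Maximality of $m$ gives
$$
B^m>nB^{-13}\{2(m+1)^2\}^{-(m+1)}=n\exp\big\{-O\big(\sqrt{\log n}\,\log\log n\big)\big\}.
$$
Choose $\xi$ orthogonal to the columns of $X$ with $\|\xi\|^2=n$, and apply parts (b) and (d) of Theorem 2. ∎

**Remark 1.** In Corollary 1, the weighted-frequency estimates of the inclusion probabilities of both active regressors remain exactly zero for $2^{p/8}$ iterations, while the true values tend to one. Reweighting these samples or discarding some of them cannot help. Rao–Blackwellised estimates are considered in Remark 3.

**Remark 2.** By part (a) of Theorem 2, our posteriors satisfy Assumption 1 of Zhou and Smith (2022) with every fixed exponent $\nu$. By their Theorem 1, the continuous-time spectral gap of TGS then exceeds every fixed power of $p$. Our results contradict neither that theorem nor those of Zanella and Roberts (2019). They show that such bounds alone do not determine how many iterations are needed.

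## 4. Construction of the regression problem

From now on we work under the assumptions of Theorem 2, with $n$ large. Put
$$
q=2Bm+3,\qquad \Lambda^2=\tfrac{25}{8}L,\qquad R=p^5\Lambda .
$$
There will be $q$ blocks of $r$ regressors, and the letter $i$ will now denote a block. The set $I$ of block labels consists of $a(\ell,j)$ and $b(\ell,j)$ for $1\le\ell\le m$ and $1\le j\le B$, which we say have *level* $\ell$, and three *exits* $e(1),e(2),e(3)$. For $S\subseteq I$ we write $1_S\in\mathbb R^I$ for its indicator vector.

### 4.1. A long sequence of least squares fits.

Take $q$ orthonormal vectors, denoted by $w_1,w_2,w_3$ and $w_{\ell,j}$ for $1\le\ell\le m$ and $1\le j\le2B$. Let
$$
R_\ell=(2Bm^2)^{(\ell-1)/2}R,\qquad y_0=0,\qquad y_\ell=R_\ell\sum_{j=1}^{2B}w_{\ell,j},
$$
so that $\|y_{\ell-1}\|^2\le R_\ell^2/m^2$. Attach a vector to each label by
$$
\begin{aligned}
z_{a(\ell,j)}&=R_\ell w_{\ell,2j-1}-y_{\ell-1},\\
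z_{b(\ell,j)}&=R_\ell(w_{\ell,1}+\dots+w_{\ell,2j}),\\
z_{e(j)}&=y_m+R(w_1+\dots+w_j).
\end{aligned}
$$
Put $y=z_{e(3)}$ and $z(\theta)=\sum_i\theta_iz_i$ for $\theta\in\mathbb R^I$.

**Lemma 1.** *For every $\theta\in\mathbb R^I$ we have $R\|\theta\|_\infty\le q\|z(\theta)\|$. In particular, the $z_i$ are linearly independent.*

*Proof.* Let $x_{\ell,j}$ and $x_j$ be the coordinates of $x=z(\theta)$ along $w_{\ell,j}$ and $w_j$, and put $x_4=0$. Then
$$
\theta_{a(\ell,j)}=\frac{x_{\ell,2j-1}-x_{\ell,2j}}{R_\ell},\qquad
\theta_{b(\ell,j)}=\frac{x_{\ell,2j}-x_{\ell,2j+2}}{R_\ell}\quad(j<B),\qquad
\theta_{e(j)}=\frac{x_j-x_{j+1}}{R}.
$$
Each of these has absolute value at most $2\|x\|/R$. The remaining coefficient $\theta_{b(\ell,B)}$ equals $x_{\ell,2B}/R_\ell+\sum_j\theta_{a(\ell+1,j)}$ if $\ell<m$, and $x_{m,2B}/R_m-\sum_j\theta_{e(j)}$ if $\ell=m$. The claim follows from $1+2\max\{B,3\}\le q$. ∎

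For $U\subseteq I$, let $\theta(U)$ minimise $\|y-z(\theta)\|$ over vectors supported on $U$. The role of $a(\ell,j)$ is to put $y_{\ell-1}$ back into the residual, so that the lower levels have something to explain. The role of $b(\ell,j)$ is to make the lower levels redundant again.

To make this precise, let $\sigma_0$ be the empty word, and let $\sigma_\ell$ be the concatenation over $j=1,\dots,B$ of the words
$$
a(\ell,j)\ \sigma_{\ell-1}\ b(\ell,j).
$$
Write $\sigma_m=(i_0,\dots,i_{T-1})$, and note that $T\ge2B^m$. Set $S_0=U_0=\emptyset$ and $U_{t+1}=S_t\cup\{i_t\}$. If $i_t=a(\ell,j)$, let $S_{t+1}=U_{t+1}$. If $i_t=b(\ell,j)$, obtain $S_{t+1}$ from $U_{t+1}$ by removing all other labels of level at most $\ell$.

Call $\{b(\ell,j-1),a(\ell,j)\}$ a *pair* at level $\ell$, where $b(\ell,0)$ is omitted. By induction on $t$, each $S_t$ with $t<T$ has one of two forms.

- **(A)** It consists of one pair at each level above some $\ell\in\{0,\dots,m\}$, and $U_t=S_t$. The next letter $i_t$ is $a(\ell,1)$ if $\ell\ge1$. If $\ell=0$, it is the $b(1,j)$ for which $a(1,j)\in S_t$.
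- **(B)** It consists of one pair at each level above some $\ell\ge1$, together with $i_{t-1}=b(\ell,j)$. The next letter is $a(\ell,j+1)$ if $j<B$. If $j=B$, it is the $b(\ell+1,j')$ for which $a(\ell+1,j')\in S_t$.

In both cases $i_t\notin U_t$. The final set $S_T=\{b(m,B)\}$ has form (B), with no next letter.

**Lemma 2.** *For $0\le t\le T$, the vector $\theta(U_t)$ vanishes outside $S_t$, and its entries on $S_t$ lie in $[1-1/m,1]$.*

*Proof.* Let $\ell$ be as in (A) or (B). For $\ell'=\ell,\dots,m$ in turn, we regress $y_{\ell'}$ on the vectors $z_i$ with $i\in U_t$ of level at most $\ell'$.

For $\ell'=\ell$ there are no such vectors in case (A). In case (B) they are all orthogonal to $y_\ell-z_{b(\ell,j)}$, so $b(\ell,j)$ has coefficient one and the others have coefficient zero.

Now let $\ell'>\ell$, with pair $\{b(\ell',j-1),a(\ell',j)\}$. Let $\rho\le R_{\ell'}^2/m^2$ be the residual sum of squares of the previous regression. Give $b(\ell',j-1)$ the coefficient $s'$ and $a(\ell',j)$ the coefficient $s$. The best lower coefficients are then $s$ times the previous ones, and the residual sum of squares is
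$$
R_{\ell'}^2\big\{(2j-2)(1-s')^2+(1-s)^2+2B-2j+1\big\}+s^2\rho .
$$
It is minimised at $s'=1$ and $s=(1+\rho/R_{\ell'}^2)^{-1}\in[1-m^{-2},1]$.

At level $m$, every coefficient on $S_t$ is therefore a product of at most $m$ numbers in $[1-m^{-2},1]$, and the others are zero. Finally, $y-y_m$ is orthogonal to all $z_i$ with $i\in U_t$, so $y$ and $y_m$ have the same coefficients. ∎

### 4.2. Signalling the next move.

We now define affine functions $\phi_i$ of the coefficient vector, which will determine how attractive each block is. Put $\bar\theta=1-\theta_{e(3)}$ and
$$
\begin{aligned}
\phi_{a(\ell,1)}(\theta)&=\textstyle\sum_j\theta_{a(\ell+1,j)}-\sum_j\theta_{b(\ell,j)},\\
\phi_{a(\ell,j)}(\theta)&=\theta_{b(\ell,j-1)}\qquad(j\ge2),\\
\phi_{b(\ell,j)}(\theta)&=\tfrac12\big(\theta_{a(\ell,j)}+\theta_{b(\ell-1,B)}\big),\\
\phi_{e(j)}(\theta)&=0.96\,\bar\theta-0.46\,\chi_j(\theta).
\end{aligned}
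$$
Here $\sum_j\theta_{a(m+1,j)}$ and $\theta_{b(0,B)}$ both stand for $\bar\theta$, and
$$
\chi_3=\theta_{a(1,1)},\qquad\chi_2=\theta_{a(1,2)},\qquad\chi_1=\bar\theta-\chi_2-\chi_3 .
$$
Directly from the definitions,
$$
|\phi_i(0)|\le1,\qquad|\phi_i(\theta)-\phi_i(\theta')|\le q\|\theta-\theta'\|_\infty,\qquad\phi_i(1_{\{e(3)\}})=0,
\tag{7}
$$
and
$$
\phi_{e(1)}(\theta)+\phi_{e(2)}(\theta)+\phi_{e(3)}(\theta)=2.42\qquad\text{whenever }\theta_{e(3)}=0 .
\tag{8}
$$

For $t<T$, call a label $i\notin S_t$ *idle at stage $t$* if $\phi_i(1_{S_t})\in\{0,1/2\}$.

**Lemma 3.** *Let $t<T$.*

*(a) We have $\phi_{i_t}(1_{S_t})=1$. Every other label outside $S_t$ is idle, except for two exits, for which $\phi_i(1_{S_t})=0.96$.*

*(b) For every $i$, $|\phi_i(\theta(U_t))-\phi_i(1_{S_t})|\le2/m$.*

*(c) Each exit is idle in at least one of any $q$ consecutive stages.*

*Proof.* (a) Consider $i\notin S_t$, and use the descriptions (A) and (B).

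For $i=a(\ell,j)$ with $j\ge2$, the value is one if $b(\ell,j-1)\in S_t$ and zero otherwise. In the first case $b(\ell,j-1)$ is unpaired, because $i\notin S_t$, and so $i=i_t$.

For $i=a(\ell,1)$, the value is one if all levels above $\ell$ carry pairs and level $\ell$ is empty, which means that $i=i_t$. Otherwise the two sums defining $\phi_i$ are equal.

For $i=b(\ell,j)$, the value lies in $\{0,1/2,1\}$. It is one exactly when $a(\ell,j)\in S_t$ and either $\ell=1$ or $b(\ell-1,B)\in S_t$, which again means that $i=i_t$.

These cases cover every possible next letter. For the exits, one of the $\chi_j(1_{S_t})$ equals one and the other two vanish.

(b) The set $S_t$ has at most one $a$ and one $b$ at each level. So $\phi_i$ involves at most two labels of $S_t$, with coefficients of absolute value at most one. Apply Lemma 2.

(c) The exits $e(3)$, $e(2)$ and $e(1)$ are idle immediately after the letters $a(1,1)$, $a(1,2)$ and $b(1,1)$, respectively. The word $\sigma_m$ consists of copies of $\sigma_1$ separated by at most $2(m-1)$ letters, with $m-1$ further letters at each end. Each of the three letters therefore occurs among any $2B+2(m-1)\le q-1$ consecutive letters. ∎

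### 4.3. The design matrix.

Take further orthonormal vectors $u_{i,l}$, for $i\in I$ and $1\le l\le r-1$, orthogonal to all the $w$'s. Together with the $w$'s they span a space of dimension $qr=p$, which we place inside $\mathbb R^n$. Define
$$
\Phi(\theta)=\Lambda\sum_{i\in I}\phi_i(\theta)\sum_{l=1}^{r-1}u_{i,l},\qquad
\mu=y+\Phi(0),\qquad
v_i=z_i+\Phi(0)-\Phi(1_{\{i\}}).
$$
Since $\Phi$ is affine,
$$
\mu-\sum_i\theta_iv_i=y-z(\theta)+\Phi(\theta)\qquad\text{for all }\theta .
\tag{9}
$$
By (7) we have $v_{e(3)}=\mu$. Also, (2) and (5) give
$$
\|\mu\|^2\le(2Bm^2)^mR^2+3R^2+p\Lambda^2=o(n).
\tag{10}
$$

Block $i$ of the design consists of the $r$ columns $x_i(\varepsilon),x_i(2\varepsilon),\dots,x_i(r\varepsilon)$, where
$$
x_i(s)=u_{i,1}+s\,u_{i,2}+\dots+s^{r-2}u_{i,r-1}+s^{r-1}v_i .
$$
For every $\varepsilon>0$, these columns span the same space as $u_{i,1},\dots,u_{i,r-1},v_i$. By Lemma 1, $X$ therefore has rank $p$, and its column space is the span of the $u$'s and $w$'s.

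The vector $\mu=v_{e(3)}$ is the divided difference of order $r-1$ of the columns in block $e(3)$. Hence $\mu=X\beta^*$ for a vector $\beta^*$ whose support $\gamma^*$ is exactly that block.

It remains to choose $\varepsilon$. Let $N_i(\gamma)$ be the number of regressors of block $i$ included in $\gamma$, and let $\mathcal C(\gamma)=\{i:N_i(\gamma)=r\}$ be the set of *complete* blocks. Define
$$
V(\gamma)=\operatorname{span}\Big(\{u_{i,l}:\ i\in I,\ l\le\min(N_i(\gamma),r-1)\}\cup\{v_i:\ i\in\mathcal C(\gamma)\}\Big).
$$
Any $N$ columns of block $i$ span the same space as their divided differences of orders $0,\dots,N-1$. As $\varepsilon\to0$, these converge to the first $N$ coefficients of the polynomial $x_i$. The limiting vectors from all blocks are linearly independent, so $P_\gamma$ converges to the projection onto $V(\gamma)$. We fix $\varepsilon$ so small that, for all $2^p$ models, the two projections differ by at most $n^{-2}$ in operator norm.

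### 4.4. Posterior ratios.

Let $Y=\mu+\xi$ satisfy (6), so that $\|P_X\xi\|=o(\Lambda)$. Let $D(\gamma)$ be the squared distance from $P_XY$ to $V(\gamma)$. By (6), (10) and the choice of $\varepsilon$, we have
$$
\Psi(\gamma)=n(1+o(1)),\qquad\|P_\gamma Y\|^2=\|P_XY\|^2-D(\gamma)+o(1),
$$
uniformly in $\gamma$. Applying the mean value theorem to (1), and using $c\to\infty$, gives
$$
\log\frac{f(\gamma')}{f(\gamma)}=-L(|\gamma'|-|\gamma|)+\Big(\frac12+o(1)\Big)\{D(\gamma)-D(\gamma')\}+o(1),
\tag{11}
$$
uniformly over all pairs of models.

Let $\xi_W$ be the projection of $\xi$ onto the span of the $w$'s, and put $\xi_{i,l}=\langle\xi,u_{i,l}\rangle$. By (9), $D(\gamma)$ is the minimum of
$$
G_\gamma(\theta)=\|y+\xi_W-z(\theta)\|^2+\sum_{i\in I}\ \sum_{l=N_i(\gamma)+1}^{r-1}\{\Lambda\phi_i(\theta)+\xi_{i,l}\}^2
$$
over vectors $\theta$ supported on $\mathcal C(\gamma)$. Write $\hat\theta_\gamma$ for the minimiser.

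Suppose that $\gamma'$ adds to $\gamma$ a regressor of block $i$, and that $l=N_i(\gamma')\le r-1$. The two minimisations then have the same domain, and their objectives differ by a single square. Evaluating each objective at the minimiser of the other yields
$$
\{\Lambda\phi_i(\hat\theta_\gamma)+\xi_{i,l}\}^2\le D(\gamma)-D(\gamma')\le\{\Lambda\phi_i(\hat\theta_{\gamma'})+\xi_{i,l}\}^2 .
\tag{12}
$$

Call $(U,S)$ a *reference* if $\theta(U)$ has support $S$ and its entries on $S$ lie in $[1/2,1]$. Given a reference, a model with $\mathcal C(\gamma)\subseteq U$ is *adequate* if $S\subseteq\mathcal C(\gamma)$, and *deficient* otherwise.

**Lemma 4.** *The following statements hold for large $n$, uniformly over references $(U,S)$ and adequate models $\gamma$.*

*(a) If $\gamma'$ is deficient, then $f(\gamma')\le e^{-pL}f(\gamma)$.*

*(b) If $\gamma'$ adds a regressor of a block $i$ with $N_i(\gamma)\le r-2$ and $|\phi_i(\theta(U))|\le2$, then*
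$$
\log\frac{f(\gamma')}{f(\gamma)}=\Big\{\frac{25}{16}\phi_i(\theta(U))^2-1+o(1)\Big\}L .
$$

*(c) If $\gamma'$ adds the last missing regressor of a block $i\in U\setminus S$, then $\log\{f(\gamma')/f(\gamma)\}=(-1+o(1))L$.*

The proof is in Appendix A.2.

## 5. Analysis of the samplers

### 5.1. Why GS is fast.

We prove parts (a) and (b) of Theorem 2. Let $J(\gamma)$ be the largest $j$ for which block $e(j)$ is complete, with $J(\gamma)=0$ if there is none.

For $j\in\{1,2,3\}$, put $U^j=I\setminus\{e(j'):j'>j\}$. The vector $y-z_{e(j)}$ is orthogonal to every $z_i$ with $i\in U^j$, so $\theta(U^j)=1_{\{e(j)\}}$. Thus $(U^j,\{e(j)\})$ is a reference. Its adequate models are those with $J=j$, and its deficient models are those with $J<j$. Lemma 4(a) gives
$$
f(\gamma')\le e^{-pL}f(\gamma)\qquad\text{whenever }J(\gamma')<J(\gamma).
\tag{13}
$$

*Models with $J<3$.* We claim that some regressor of an exit block can be added with a gain of at least $L/100$ in $\log f$.

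If $J(\gamma)\in\{1,2\}$, add a regressor of block $e(3)$. If this completes the block, use (13). Otherwise $\phi_{e(3)}(1_{\{e(J(\gamma))\}})=0.96$, and Lemma 4(b) gives a gain of $(0.44+o(1))L$.

If $J(\gamma)=0$ and some exit block lacks only one regressor, use (13) again. In the remaining case, (8) gives an exit $i$ with $\phi_i(\hat\theta_\gamma)\ge2.42/3$. By (11) and the left side of (12), adding a regressor of that block gains at least
$$
\Big\{\frac{25}{16}\Big(\frac{2.42}{3}\Big)^2-1-o(1)\Big\}L\ge(0.016-o(1))L .
$$
This proves the claim.

*Models with $J=3$.* Here all the $\phi_i(\theta(U^3))$ vanish, by (7). By parts (b) and (c) of Lemma 4, deleting any regressor outside $\gamma^*$ gains $(1+o(1))L\ge L/2$. Together with the claim, this proves the first statement of Theorem 2(a). Summing over models and using (13) gives
$$
1-f(\gamma^*)\le(1+e^{-L/2})^p-1+2^pe^{-pL}\le n^{-1/(5\kappa)}
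$$
for large $n$, by (2) and $p=n^{o(1)}$.

*Mixing.* Run lazy GS from any model. At each step it updates one of the $3r$ exit regressors with probability $3r/(2p)$, and the number of included exit regressors changes only at such steps. While $J<3$, the claim shows that each such update increases this number with conditional probability at least $1/(6r)$. So within any $3r$ consecutive updates of exit regressors, the chain reaches $J=3$ with conditional probability at least $(6r)^{-3r}$. Since $r$ is fixed, the hitting time of $\{J=3\}$ has mean $O(p)$. It is at most $\frac12p\log p$ with probability $1-o(1)$.

From a model with $J=3$, an update gives the chosen coordinate its value in $\gamma^*$ with probability at least $1-e^{-L/2}$. With probability $1-o(1)$, all updates between the hitting time and time $\lfloor3p\log p\rfloor$ do so. The probability that some coordinate is not updated after time $\frac12p\log p$ and by time $\lfloor3p\log p\rfloor$ is $O(p\cdot p^{-5/4})$.

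Hence the chain is at $\gamma^*$ at time $\lfloor3p\log p\rfloor$ with probability $1-o(1)$, uniformly over starting points. As $f(\gamma^*)\to1$, part (b) follows. ∎

### 5.2. Why informed samplers are slow.

We prove parts (c) and (d) of Theorem 2. Divide the run into stages $t=0,1,\dots$, where stage $t$ ends when its *target* block $i_t$ is completed. We use three kinds of model during stage $t$.

- A model is *regular* if all blocks in $S_t$ are complete and every block outside $U_t$ has at most $r-2$ included regressors.
- A model is *broken* if it arises from a regular one by deleting a regressor of a block in $S_t$.
- A model is *ripe* if all blocks in $S_t$ are complete, the target has $r-1$ included regressors, and every other block has at most $r-2$.

The empty model is regular at stage $0$. Completing the target in a ripe model gives a regular model for the next stage. By Lemma 2, every $(U_t,S_t)$ is a reference.

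*Step 1: forced moves.* At a broken model, call restoring the deleted regressor the *forced* move. Its outcome is adequate for $(U_t,S_t)$. The broken model and all its other neighbours are deficient, since one flip cannot complete a block outside $U_t$.

At a ripe model, the forced move is to complete the target. Its outcome is adequate for $(U_{t+1},S_{t+1})$. The ripe model and all its other neighbours are deficient, since their complete blocks lie in $S_t$ and $i_t\in S_{t+1}$.

In either case let $\varrho$ be the posterior ratio of the forced move and $\varrho'$ that of any other move. Lemma 4(a) gives $1+\varrho'\le2e^{-pL}\varrho$. By (3), the probability of not making the forced move is at most
$$
p^3(2e^{-pL})^\alpha .
\tag{14}
$$
Since $p\to\infty$, this is eventually smaller than any fixed negative power of $n$.

*Step 2: moves at regular models.* A regular model is adequate for $(U_t,S_t)$. Lemmas 3 and 4 give the following changes in $\log f$, up to errors $o(L)$.

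| Block | Addition | Deletion |
|---|---|---|
| idle | at most $-\frac{39}{64}L$ | at least $\frac{39}{64}L$ |
| target | $\frac{36}{64}L$ | $-\frac{36}{64}L$ |
| exit, not idle | $0.44L$ | $-0.44L$ |
| in $S_t$ | not available | at most $-pL$ |

If some idle block is non-empty, call the deletions from idle blocks *correct*. Otherwise call the additions to the target correct. Any other move from a regular model is an *error*.

A correct move always exists. By the table, the ratio $\varrho$ of a correct move and the ratio $\varrho'$ of an error satisfy $1+\varrho'\le2e^{-(3/64-o(1))L}\varrho$. Hence, by (2) and (3), the conditional probability of an error is at most
$$
2^\alpha p^3e^{-\alpha(3/64-o(1))L}\le n^{-\alpha/(45\kappa)} .
\tag{15}
$$

*Step 3: errors are sparse.* Follow the chain for $2B^m$ iterations, stopping early if it misses a forced move or reaches a model of none of the three kinds. A stage takes at least two iterations, so the stage index stays below $T$.

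Let $\mathcal E$ be the event that this stopped run misses no forced move and makes at most $r-2$ errors in any $2p^2$ consecutive iterations. By (5), (14), (15) and a union bound,
$$
\mathbb P(\mathcal E^c)\le o(1)+2B^m\big(2p^2n^{-\alpha/(45\kappa)}\big)^{r-1}\le o(1)+2\big(2p^2n^{-\alpha/(450\kappa)}\big)^{r-1}\to0 .
$$

*Step 4: sparse errors are harmless.* We show that on $\mathcal E$ the run is never stopped early.

We first bound the length of a stage. Consider the number of included regressors in idle blocks plus the number of excluded regressors in the target. This count lies between $0$ and $p$. It decreases by one at each correct move and at the completion of the target. An error either increases it by at most one, or produces a broken model that is repaired at the next iteration. So any initial part of a stage containing $E$ errors lasts at most $p+2E$ iterations. On $\mathcal E$, the first $2p$ iterations of a stage contain at most $r-2$ errors, and $2(r-2)<p$. Each stage therefore lasts fewer than $2p$ iterations. As $q+1\le p$,
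$$
\text{any }q+1\text{ consecutive stages contain at most }r-2\text{ errors in total.}
\tag{16}
$$

Next we prove, by induction over iterations, that the current model is of one of the three kinds and that every finished stage contained a correct addition to its target. By definition, all idle blocks are empty when such an addition is made.

Forced moves lead to regular models, so consider a move from a regular model in stage $t$. Let $i\notin U_t$. We claim that block $i$ was empty at some moment of the preceding $q$ stages, or at the start of the run if $t<q$. If $t\ge1$ and $i$ is not an exit, then $i\notin S_{t-1}\cup\{i_{t-1}\}$, so $i$ was idle at stage $t-1$ by Lemma 3(a). If $t\ge q$ and $i$ is an exit, it was idle in one of the preceding $q$ stages by Lemma 3(c). In both cases it was empty at the correct addition of that stage. In the remaining cases we use the empty initial model.

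Since that moment, regressors have entered block $i$ only through errors or, if $i=i_t$, through correct additions during stage $t$. By (16), this has two consequences after the current move.

1. Every block outside $U_t\cup\{i_t\}$ has at most $r-2$ included regressors.
2. If the target has $r-1$ included regressors, then stage $t$ has already contained a correct addition.

If the target has at most $r-2$ included regressors, the new model is regular or broken. Otherwise, the blocks in $U_t\setminus S_t$, which are idle, were empty at the correct addition. By (16) they now have at most $r-2$ included regressors, so the new model is ripe. A stage ends only by the forced move from a ripe model, so it contains a correct addition. This completes the induction.

Block $e(3)$ never belongs to $U_t\cup\{i_t\}$. On $\mathcal E$ it therefore has at most $r-2$ included regressors throughout, which proves part (c).

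*Step 5: mixing times.* For TGS and wTGS we have $1\le\sum_i\eta_i\le2p$, where the sum runs over regressors. So (4) and part (a) give
$$
\pi(\gamma^*)\ge\frac{f(\gamma^*)}{2\{1+2p(1-f(\gamma^*))\}}=\frac12-o(1).
$$
The lazy chain makes at most one move per step. By part (c), when started from the empty model it visits $\gamma^*$ by time $2B^m$ with probability $o(1)$. Its distance from $\pi$ exceeds $1/4$ throughout that period, which proves part (d). ∎

**Remark 3.** The Rao–Blackwellised estimates of TGS and wTGS also fail on $\mathcal E$. During the first $2B^{m-1}$ iterations, block $a(m,1)$ is either the target or a member of $S_t$. By the table, its regressors have conditional inclusion probability $1-o(1)$ at every regular model visited. The unnormalised importance weight $1/\sum_i\omega_i$ is at least $1/(4pe^L)$ at regular models and at most $pe^{-pL}$ at the others. Among any two consecutive models, at least one is regular. So any weighted average over two or more consecutive iterations in this period estimates these inclusion probabilities as $1-o(1)$. Their true values are $o(1)$.

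## 6. Discussion

We have shown that, for full-rank $g$-prior models satisfying Assumption 1, the constant in the robustness guarantee for TGS becomes a factor $n^{1+o(1)}$ when asymptotic variance is replaced by mixing time. The cause is the strength of the sampler's preference among improving moves. It does not involve local modes or rejected proposals.

The proofs suggest two precautions. First, when $p\le n$ one can start from the full model. By (17) below, TGS and wTGS then need only $O(\tau_{GS}\,p\log n)$ lazy iterations, whatever the design. Second, the importance weights $f/\pi$ of TGS can be computed exactly, because $\zeta=2p$, and they have mean one in stationarity. Along the trajectories of Section 5.2 they never exceed $2pe^{-L/2}=o(1)$, since some move always gains at least $L/2$. Monitoring their average would reveal the problem, whereas self-normalisation hides it.

Our examples are worst cases, and they do not contradict the good performance reported on real data. The exponential separation holds under the model but uses $n\ge p^p$. The sharp exponent in Corollary 2 is attained with responses whose noise is small in the column space of the design, and we do not know whether it is also attained under Gaussian noise.

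Further questions concern independent slab priors, designs with $p>n$, and weights clipped at a power of $p$ as in Zhou et al. (2022). Such weights do not satisfy (3). It would be useful to know whether clipping guarantees a burn-in within a polynomial factor in $p$ of that of GS on every BVS posterior.

## Appendix A. Longer proofs

### A.1. Proof of Theorem 1.

Let $P$ be the kernel of TGS or wTGS, and let $t_{GS}$ be the inverse spectral gap of GS. We have $t_{GS}\ge1$, because the GS kernel is positive semidefinite. Constants below depend only on $\kappa$.

*Spectral gap.* Give the edge $\{\gamma,\gamma'\}$, with $\gamma'=\gamma^i$, the conductance $A(\gamma,\gamma')=\eta_i\{f(\gamma)+f(\gamma')\}$. For both samplers,
$$
\min\{f(\gamma),f(\gamma')\}\le A(\gamma,\gamma')\le4\max\{f(\gamma),f(\gamma')\}.
$$
For wTGS, the lower bound holds because $A(\gamma,\gamma')$ is at least the posterior probability of the larger of the two models.

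Let $g$ be a function with $\mathbb E_f[g]=0$. Its Dirichlet form under $P$ is
$$
\mathcal D(g)=\zeta^{-1}\sum A(\gamma,\gamma')\{g(\gamma)-g(\gamma')\}^2,
$$
where the sum runs over edges. Under GS the edge weights are $p^{-1}f(\gamma)f(\gamma')/\{f(\gamma)+f(\gamma')\}\le A(\gamma,\gamma')/p$. Hence $\operatorname{var}_f(g)\le t_{GS}\,\zeta\,\mathcal D(g)/p$.

On each edge let $\gamma$ be an endpoint of larger posterior probability, and use $g(\gamma)^2+g(\gamma')^2\le3g(\gamma)^2+2\{g(\gamma)-g(\gamma')\}^2$. This gives
$$
\operatorname{var}_\pi(g)\le\frac1\zeta\sum A(\gamma,\gamma')\{g(\gamma)^2+g(\gamma')^2\}\le\frac{12p}{\zeta}\operatorname{var}_f(g)+2\mathcal D(g)\le14\,t_{GS}\,\mathcal D(g).
$$
So $\operatorname{Gap}(P)\ge1/(14t_{GS})$.

We use two standard facts about an irreducible reversible kernel with stationary law $\pi$ and spectral gap $\delta$ (Levin and Peres, 2017, Section 12.2). First, after $t$ steps from $\gamma$, its lazy version is within total variation distance $\pi(\gamma)^{-1/2}e^{-t\delta/2}$ of $\pi$. Second, the mixing time of the lazy version is at least $(2/\delta-1)\log2$. In particular, $t_{GS}\le\tau_{GS}/\log2$.

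*The bound in $n$.* Write $\mathbf 1$ for the full model, and let $\Delta(\gamma)=\frac n2\log\{\Psi(\gamma)/\Psi(\mathbf 1)\}$. The normalising constant in (1) is at most $2^p\Psi(\mathbf 1)^{-n/2}$, and $\pi\ge f/(4p)$ by (4). Therefore
$$
\log\{1/\pi(\gamma)\}\le\log(4p)+p(L+\log2)+\Delta(\gamma).
$$
It follows that the lazy chain started from $\gamma$ is within distance $1/16$ of $\pi$ after
$$
O\big(\tau_{GS}\{p\log n+\Delta(\gamma)\}\big)
\tag{17}
$$
steps. As $\Delta(\gamma)\le\frac n2\log(1+c)$ and $p\le n$, its mixing time is $O(\tau_{GS}\,n\log n)$.

*The bound in $\lambda$.* Put $H=2L+\log(32p^3)=O(\log n)$. If $n<4pH/\lambda$, the bound just proved suffices. Assume therefore that $n\ge4pH/\lambda$.

Call a model *settled* if every addition has $\varrho_i<32p^3e^L$. The full model is settled. Every deletion has $\varrho_i\le e^L$, so the deletions have total weight at most $4pe^L$. At an unsettled model some addition has weight at least $32p^2e^L$, so a deletion occurs with probability at most $1/(8p)$. The chain thus reaches a settled model within $p$ moves with probability at least $7/8$. The lazy chain makes $p$ moves within $32p$ steps with probability at least $15/16$.

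Let $\gamma$ be settled. By (1), every addition satisfies $\Psi(\gamma)-\Psi(\gamma^i)\le(2H/n)\Psi(\gamma)$. Scale the columns $X_i$ to unit length, which does not change $f$, and let $d=(P_X-P_\gamma)Y$. Since $d$ lies in the column space of $X$,
$$
\lambda\|d\|^2\le\sum_{i:\gamma_i=0}\langle X_i,d\rangle^2\le\sum_{i:\gamma_i=0}\big(\|P_{\gamma^i}Y\|^2-\|P_\gamma Y\|^2\big).
$$
Hence $\Psi(\gamma)-\Psi(\mathbf 1)\le x\Psi(\gamma)$ with $x=2pH/(n\lambda)\le1/2$, and so $\Delta(\gamma)\le nx=2pH/\lambda$.

Apply (17) from the first settled model, using the strong Markov property. After $32p+O(\tau_{GS}\,p\log n/\lambda)$ steps, the distance to $\pi$ is at most $\frac18+\frac1{16}+\frac1{16}=\frac14$. ∎

### A.2. Proof of Lemma 4.

Write $\theta^\circ=\theta(U)$, and take $n$ so large that $\|P_X\xi\|\le\Lambda$. Let $\tilde\theta$ minimise $\|y+\xi_W-z(\theta)\|^2$ over vectors supported on $U$, and let $F$ be the minimum. Then $\|z(\tilde\theta-\theta^\circ)\|\le\Lambda$, and for every $\theta$ supported on $U$,
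$$
\|y+\xi_W-z(\theta)\|^2=F+\|z(\theta-\tilde\theta)\|^2 .
\tag{18}
$$
By (7) we have $|\phi_i(\theta^\circ)|\le q+1$, and we recall that $p\ge2q\ge q+2$. If $\gamma$ is adequate, then $\theta^\circ$ is supported on $\mathcal C(\gamma)$, so
$$
D(\gamma)\le G_\gamma(\theta^\circ)\le F+\Lambda^2+(p-q)(q+2)^2\Lambda^2\le F+p^3\Lambda^2 .
\tag{19}
$$

(a) If $\gamma'$ is deficient, then $\|\hat\theta_{\gamma'}-\theta^\circ\|_\infty\ge1/2$. Lemma 1 gives $\|z(\hat\theta_{\gamma'}-\theta^\circ)\|\ge R/(2q)\ge p^4\Lambda$. By (18), $D(\gamma')\ge F+(p^4-1)^2\Lambda^2$. Combining this with (11) and (19),
$$
\log\frac{f(\gamma)}{f(\gamma')}\ge-pL+\Big(\frac12+o(1)\Big)\{(p^4-1)^2-p^3\}\Lambda^2+o(1)\ge pL .
$$

(b) For any adequate $\gamma$, (18) and (19) give $\|z(\hat\theta_\gamma-\theta^\circ)\|\le2p^{3/2}\Lambda$. By Lemma 1 and (7),
$$
|\phi_i(\hat\theta_\gamma)-\phi_i(\theta^\circ)|\le\frac{2q^2p^{3/2}\Lambda}{R}\le\frac1p .
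$$
Both $\gamma$ and $\gamma'$ are adequate, and $|\xi_{i,l}|=o(\Lambda)$. So (12) gives $D(\gamma)-D(\gamma')=\{\phi_i(\theta^\circ)^2+o(1)\}\Lambda^2$. The claim follows from (11) and $\Lambda^2=25L/8$.

(c) Let $g$ be a unit vector in $V(\gamma')$ orthogonal to $V(\gamma)$, so that $D(\gamma)-D(\gamma')=\langle P_XY,g\rangle^2$. The spanning sets of $V(\gamma)$ and $V(\gamma')$ contain the same vectors $u_{i',l}$, and $g$ is orthogonal to them. Hence
$$
g=z(\psi)+\Pi\{\Phi(0)-\Phi(\psi)\}
$$
for some $\psi$ supported on $U$, where $\Pi$ projects onto the span of the remaining $u_{i',l}$. Since $\|z(\psi)\|\le1$, Lemma 1 and (7) give
$$
\|\Phi(0)-\Phi(\psi)\|\le\sqrt p\,\Lambda q^2/R\le p^{-5/2}.
$$

The vector $\sum_{i'}\theta^\circ_{i'}v_{i'}$ lies in $V(\gamma)$. By (9),
$$
\langle P_XY,g\rangle=\big\langle y-z(\theta^\circ)+\Phi(\theta^\circ)+P_X\xi,\ g\big\rangle .
$$
The residual $y-z(\theta^\circ)$ is orthogonal to $z(\psi)$ and to all the $u$'s, and therefore to $g$. The vector $\Phi(\theta^\circ)$ is orthogonal to $z(\psi)$ and has norm at most $p^{3/2}\Lambda$. Thus
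$$
|\langle P_XY,g\rangle|\le\Lambda/p+\|P_X\xi\|=o(\Lambda),
$$
and (11) completes the proof. ∎
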